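\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}
\newcommand{\ev}[2]{\langle #1\vert #2\vert #1\rangle}

\begin{document}

\title{Tight continuity bounds for entropies\\ from Gibbs' inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jabbour and Datta determined the largest possible difference between the Shannon entropies of two distributions on a finite alphabet, given the exact values of their total variation and local distances. We give a short proof of their theorem. It consists of two applications of Gibbs' inequality and two termwise comparisons, and it needs no coupling, majorization or minimization of entropy over a polytope. The same argument applies to finite-dimensional quantum states with given trace and operator norm distances. It yields the bound on the von Neumann entropy conjectured by Jabbour and Datta, without using a data-processing inequality. We also recover their quantum bound for the case where only upper estimates of the distances are known, under their condition on these estimates.
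\end{abstract}

\section{Introduction}
\label{sec:intro}

The state of an information source is rarely known exactly, so it matters how much its entropy can change under a small perturbation. When the perturbation is measured by the total variation distance $\TV$ or the trace distance $\mathrm{T}$, the sharp answer is well known. (Our notation is collected in Section~\ref{sec:prelims}.)

\begin{theo}[Csisz\'ar; Audenaert--Fannes--Petz~\cite{Petz,Fannes,Audenaert}]
\label{th:AFP}
If $p,q$ are distributions on $d\geq2$ letters and $\eps=\TV(p,q)$, then
\begin{equation}
 |H(p)-H(q)|\leq h(\eps)+\eps\log(d-1).
\end{equation}
The same bound holds for the von Neumann entropies of two states $\rho,\sigma$ on $\mathbb{C}^d$, with $\eps=\mathrm{T}(\rho,\sigma)$.
\end{theo}

Sason~\cite{Sason} showed that, for distributions, $d-1$ may be replaced by $\nu d/\eps-1$, where $\nu$ is the local distance between $p$ and $q$. Jabbour and Datta~\cite[Theorem~3]{JD} established the optimal bound $f_d(\eps,\nu)$ for all possible values of the two distances. This is Theorem~\ref{th:main} below. Their proof has five steps and uses majorization and an auxiliary joint distribution. They also proved a quantum version of Sason's bound, applied it to channel capacities, and conjectured that $f_d$ is the optimal bound for quantum states too.

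The shortest earlier route to $f_d$ that we know of has two parts. Write $p-q=\eps(p_+-p_-)$, where $p_\pm$ are distributions with disjoint supports. The first part is the inequality
\begin{equation}\label{eq:known}
 H(p)-H(q)\leq h(\eps)+\eps\bigl(H(p_+)-H(p_-)\bigr).
\end{equation}
To get it, one writes $p$ and $q$ as mixtures with a common component, and bounds the entropy of one mixture from above and that of the other from below; see~\cite[Eqs.~(19) and~(31)]{Sason} and~\cite[Section~1]{ABDJCG}. The second part is a non-convex optimization~\cite[Lemma~1]{Sason}: one bounds $H(p_+)$ through the size of its support, and minimizes $H(p_-)$ over a polytope by identifying the vertices. In particular, the upper bound $f_d$ is already implicit in~\cite{Sason}.

For non-commuting states, the common component need not be a positive operator. Audenaert et al.~\cite{ABDJCG} proved the quantum version of~\eqref{eq:known} by using the monotonicity of the Holevo quantity under quantum channels. Together with Sason's lemma, their result implies the conjecture of~\cite{JD}. Related bounds were derived from an integral representation of the relative entropy by Berta, Lami and Tomamichel~\cite{BLT}.

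Our contribution is a simpler proof; we do not claim the bounds themselves as new. The proof bypasses both~\eqref{eq:known} and the non-convex problem. One application of Gibbs' inequality bounds $H(p)$ by $H(q)$, an explicit constant, and a term that is \emph{linear} in the positive part of $q-p$. That term is bounded by sorting and a second application of Gibbs' inequality. No entropy has to be estimated from below, and this is why the argument extends to quantum states using only the concavity of the scalar logarithm.

The device of comparing with a state that dominates $(1-\eps)\sigma$ appears in the work of Berta et al.~\cite{BCKLZ} on the conditional entropy. They construct the comparison state from $\sigma$ and a bound on the distance, and estimate the linear term through the trace distance alone. Here the comparison state is adapted to the signs of $\sigma-\rho$, which lets the linear term detect the second distance.

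\medskip
\noindent\textbf{Layout of the paper:} Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:main} states the classical bound (Theorem~\ref{th:main}), its quantum counterpart (Theorem~\ref{th:quantum}), and the quantum bound proved in~\cite{JD} (Corollary~\ref{cor:upper}). Section~\ref{sec:proofs} contains the proofs, which use none of the results cited above. We close with a question in Section~\ref{sec:open}.

\section{Mathematical preliminaries}
\label{sec:prelims}

\noindent\textbf{Classical systems.} We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. A term $x\log y$ with $x=0$ is zero. For distributions $p,q$ on $\{1,\dots,d\}$, the total variation and local distances are
\begin{equation*}
 \TV(p,q)\coloneqq\frac12\sum_i|p_i-q_i|,\quad
 \LO(p,q)\coloneqq\max_i|p_i-q_i|.
\end{equation*}
The Shannon entropy is $H(p)\coloneqq-\sum_ip_i\log p_i$, and $h(\eps)$ is the entropy of $(\eps,1-\eps)$. \emph{Gibbs' inequality} says that
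\begin{equation}\label{eq:gibbs}
 H(p)\leq-\sum_ip_i\log\tau_i
 \quad\text{if }\tau_i\geq0,\ \sum_i\tau_i\leq1.
\end{equation}
It follows by summing $p_i\ln(\tau_i/p_i)\leq\tau_i-p_i$ over the support of $p$.

\medskip
\noindent\textbf{Quantum systems.} A state on $\mathbb{C}^d$ is a positive semidefinite operator $\rho$ of trace one, and its von Neumann entropy is $S(\rho)\coloneqq-\Tr\rho\log\rho$. If $\sigma-\rho$ has eigenvalues $\delta_1,\dots,\delta_d$, the trace and operator norm distances are
\begin{equation*}
 \mathrm{T}(\rho,\sigma)\coloneqq\frac12\sum_i|\delta_i|,\qquad
 \|\rho-\sigma\|_\infty\coloneqq\max_i|\delta_i|.
\end{equation*}

\section{Main results on continuity bounds}
\label{sec:main}

For $0<\nu\leq\eps\leq1$, put $k\coloneqq\lceil\eps/\nu\rceil$ and define the distribution
\begin{equation}\label{eq:w}
 w\coloneqq\frac1\eps\bigl(\underbrace{\nu,\dots,\nu}_{k-1},\ \eps-(k-1)\nu,\ 0,\dots,0\bigr).
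\end{equation}
Its $k$th entry is positive, and its largest entry is $w_1=\nu/\eps$.

Call such a pair $(\eps,\nu)$ \emph{admissible} if $2k\leq d$. The distances $\eps=\TV(p,q)$ and $\nu=\LO(p,q)$ of distinct distributions always form an admissible pair. Indeed, the positive entries of $q-p$ sum to $\eps$, the negative ones sum to $-\eps$, and the largest modulus is $\nu$. Hence $\nu\leq\eps$, and there are at least $k$ entries of each sign. The same reasoning applies to the eigenvalues of a difference of distinct states.

For an admissible pair, let
\begin{equation}\label{eq:f}
 f_d(\eps,\nu)\coloneqq h(\eps)+\eps\log(d-k)-\eps H(w).
\end{equation}
This is the function of~\cite{JD}. In the notation used there, $d_-=d-k$, $d_+=\lfloor\eps/\nu\rfloor$, $\mu=\eps-d_+\nu$, and
\begin{equation*}
 -\eps H(w)=d_+\nu\log\nu+\mu\log\mu-\eps\log\eps.
\end{equation*}
We omit the trivial case of zero distance from the statements.

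\begin{theo}[{\cite[Theorem~3]{JD}}]\label{th:main}
Let $p\neq q$ be distributions on $d$ letters, with $\eps=\TV(p,q)$ and $\nu=\LO(p,q)$. Then
\begin{equation}\label{eq:main}
 |H(p)-H(q)|\leq f_d(\eps,\nu).
\end{equation}
For every admissible $(\eps,\nu)$, some pair with these distances attains equality.
\end{theo}

\begin{theo}[{\cite[Conjecture~1]{JD}}]\label{th:quantum}
Let $\rho\neq\sigma$ be states on $\mathbb{C}^d$, with $\eps=\mathrm{T}(\rho,\sigma)$ and $\nu=\|\rho-\sigma\|_\infty$. Then
\begin{equation}\label{eq:quantum}
 |S(\rho)-S(\sigma)|\leq f_d(\eps,\nu).
\end{equation}
For every admissible $(\eps,\nu)$, some pair with these distances attains equality.
\end{theo}

Both theorems concern the exact values of the distances. The capacity estimates of~\cite{JD} use the following version, in which upper bounds suffice.

\begin{cor}[{\cite[Theorem~4]{JD}}]\label{cor:upper}
Let $\eps,\nu\in(0,1]$ satisfy $\eps\leq\nu d/(\nu d+3)$. If $\rho,\sigma$ are states on $\mathbb{C}^d$ with $\mathrm{T}(\rho,\sigma)\leq\eps$ and $\|\rho-\sigma\|_\infty\leq\nu$, then
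\begin{equation}\label{eq:upper}
 |S(\rho)-S(\sigma)|\leq h(\eps)+\eps\log(\nu d/\eps-1).
\end{equation}
If $\eps/\nu$ is an integer, some such pair attains equality.
\end{cor}

\section{Proofs of the continuity bounds}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:classical}

By symmetry, it suffices to bound $H(p)-H(q)$. Label the letters so that $b_i\coloneqq q_i-p_i$ is positive exactly for $i\leq n$, and $q_1\geq\dots\geq q_n>0$. Since $b_1,\dots,b_n$ are at most $\nu$ and sum to $\eps$, we have $n\geq k$.

\medskip
\noindent\textbf{Step A:} Put $c\coloneqq\eps/(d-k)$ and
\begin{equation}\label{eq:tau}
 \tau_i\coloneqq\begin{cases}
 (1-\eps)q_i, & i\leq n,\\
 (1-\eps)q_i+c, & i>n.
 \end{cases}
\end{equation}
Then $\sum_i\tau_i\leq1$ because $n\geq k$. The numbers $m_i\coloneqq\min\{p_i,q_i\}$ sum to $1-\eps$, and the remaining mass $\eps$ of $p$ lies on the letters $i>n$. By~\eqref{eq:gibbs},
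\begin{align}
 H(p)&\leq-\sum_im_i\log\tau_i-\sum_{i>n}(p_i-m_i)\log\tau_i\nonumber\\
 &\leq-\sum_im_i\log\bigl((1-\eps)q_i\bigr)-\eps\log c\nonumber\\
 &=H(q)+h(\eps)+\eps\log(d-k)+\sum_{i\leq n}b_i\log q_i.\label{eq:A}
\end{align}
The last line uses $m_i=q_i-b_i$ for $i\leq n$ and $m_i=q_i$ for $i>n$.

\medskip
\noindent\textbf{Step B:} For $i<k$ we have $b_i\leq\nu=\eps w_i$ and $q_i\geq q_k$. For $k<i\leq n$ we have $b_i>0=\eps w_i$ and $q_i\leq q_k$. Hence $(b_i-\eps w_i)\log(q_i/q_k)\leq0$ for every $i\leq n$. Summing, and using $\sum_{i\leq n}(b_i-\eps w_i)=0$ and then~\eqref{eq:gibbs}, we get
\begin{equation}\label{eq:B}
 \sum_{i\leq n}b_i\log q_i\leq\eps\sum_{i\leq n}w_i\log q_i\leq-\eps H(w).
\end{equation}
Substituting~\eqref{eq:B} into~\eqref{eq:A} proves~\eqref{eq:main}.

\medskip
\noindent\textbf{Tightness:} We use the pair given in~\cite{JD}. For admissible $(\eps,\nu)$, take $q=w$ and $p=(1-\eps)w+\eps u$, where $u$ is uniform on $\{k+1,\dots,d\}$. The supports of $w$ and $u$ are disjoint, so $\TV(p,q)=\eps$. Also $\LO(p,q)=\nu$, because $\eps w_1=\nu$ and $\eps/(d-k)\leq\eps/k\leq\nu$. Finally,
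\begin{equation*}
 H(p)=h(\eps)+(1-\eps)H(w)+\eps\log(d-k),
\end{equation*}
which equals $H(q)+f_d(\eps,\nu)$.\hfill$\square$

\begin{rem}
The first inequality in~\eqref{eq:B} is the familiar greedy rule for the fractional knapsack problem~\cite{Dantzig}: a linear function is maximized by filling the most valuable slots first. The count $n\geq k$ and the vector $w$ already occur in~\cite[Lemma~1]{Sason}.
\end{rem}

\subsection{Proof of Theorem~\ref{th:quantum}}

Only Step A has to be adapted. Its termwise comparisons are replaced by two standard facts, which we prove for completeness.

\begin{lem}\label{lem:log}
Let $\tau$ be a positive definite operator on $\mathbb{C}^d$ and let $\ket v$ be a unit vector. Then:
\begin{enumerate}
 \item[(i)] $\ev{v}{\log\tau}\leq\log\ev{v}{\tau}$;
 \item[(ii)] $\ev{v}{\log\tau}\geq\log\lambda$ whenever $\tau\geq\lambda\proj v$ with $\lambda>0$.
\end{enumerate}
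\end{lem}

\begin{proof}
In an eigenbasis of $\tau$, (i) is the concavity of the scalar logarithm. For (ii), let $s\coloneqq\ev{v}{\tau^{-1}}>0$. Evaluating the hypothesis on the vector $\tau^{-1}\ket v$ gives $s\geq\lambda s^2$, so $s\leq1/\lambda$. Now apply (i) to $\tau^{-1}$.
\end{proof}

Again it suffices to bound $S(\rho)-S(\sigma)$. Choose an orthonormal eigenbasis $\{\ket i\}$ of $\sigma-\rho$, and set $p_i\coloneqq\ev{i}{\rho}$ and $q_i\coloneqq\ev{i}{\sigma}$. The numbers $b_i=q_i-p_i$ are the eigenvalues of $\sigma-\rho$, so $\TV(p,q)=\eps$ and $\LO(p,q)=\nu$. Label the basis and define $n$ and $c$ as in Section~\ref{sec:classical}.

If $\eps=1$, then $p$ and $q$ have disjoint supports. The states $\rho$ and $\sigma$ then have orthogonal supports, so they commute and Theorem~\ref{th:main} applies. Suppose therefore that $\eps<1$, and put
\begin{equation}
 \tau\coloneqq(1-\eps)\sigma+c\sum_{i>n}\proj i.
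\end{equation}
As before, $\Tr\tau\leq1$. Moreover, $\tau$ is positive definite: a nonzero vector $\ket v$ in the kernel of the second term lies in the span of $\ket1,\dots,\ket n$, and so $\ev{v}{\sigma}\geq\ev{v}{(\sigma-\rho)}>0$.

Applying Lemma~\ref{lem:log}(i) to an eigenbasis of $\rho$, followed by~\eqref{eq:gibbs}, gives Klein's inequality $S(\rho)\leq-\Tr\rho\log\tau$. Since $\rho=\sigma-\sum_ib_i\proj i$, this reads
\begin{equation}\label{eq:klein}
 S(\rho)\leq-\Tr\sigma\log\tau+\sum_ib_i\ev{i}{\log\tau}.
\end{equation}
Lemma~\ref{lem:log} also gives
\begin{align*}
 -\Tr\sigma\log\tau&\leq S(\sigma)-\log(1-\eps),\\
 \ev{i}{\log\tau}&\leq\log\bigl((1-\eps)q_i\bigr)&&(i\leq n),\\
 \ev{i}{\log\tau}&\geq\log c&&(i>n).
\end{align*}
For the first line, expand the trace in an eigenbasis of $\sigma$ and apply (ii), with $\lambda=(1-\eps)s$, to each eigenvector with eigenvalue $s>0$. The second line is (i), and the third is (ii) with $\lambda=c$.

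The $b_i$ with $i\leq n$ are positive and sum to $\eps$, while the others are non-positive and sum to $-\eps$. Thus~\eqref{eq:klein} yields
\begin{align*}
 &S(\rho)-S(\sigma)\\
 &\quad\leq-(1-\eps)\log(1-\eps)-\eps\log c+\sum_{i\leq n}b_i\log q_i\\
 &\quad=h(\eps)+\eps\log(d-k)+\sum_{i\leq n}b_i\log q_i,
\end{align*}
and~\eqref{eq:B} proves~\eqref{eq:quantum}. Equality is attained by the diagonal states formed from the extremal distributions of Section~\ref{sec:classical}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:upper}}

Let $M\coloneqq\nu d$ and $F(t)\coloneqq h(t)+t\log(M/t-1)$ for $0<t\leq\eps$. The condition $t\leq M/(M+3)$ gives $(1-t)/t\geq3/M$ and $(M-t)/t\geq M+2$. Therefore
\begin{align*}
 (\ln2)F'(t)&=\ln\frac{(1-t)(M-t)}{t^2}-1-\frac{t}{M-t}\\
 &\geq(\ln3-1)+\ln\frac{M+2}{M}-\frac1{M+2}>0,
\end{align*}
where we used $\ln x\geq1-1/x$ with $x=(M+2)/M$. So $F$ is increasing. It is also positive, since $F(t)\to0$ as $t\to0$, and this settles the case $\rho=\sigma$.

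Otherwise, let $t\leq\eps$ and $r\leq\nu$ be the exact trace and operator norm distances, and let $k$ and $w$ correspond to $(t,r)$. We have $k\geq t/r$, and $H(w)\geq\log(t/r)$ because every $w_i\leq r/t$. Hence
\begin{equation}\label{eq:relax}
 f_d(t,r)\leq h(t)+t\log(rd/t-1)\leq F(t)\leq F(\eps),
\end{equation}
and Theorem~\ref{th:quantum} gives~\eqref{eq:upper}.

Finally, suppose that $\eps/\nu$ is an integer. Then $\nu\leq\eps$, and the hypothesis implies $d>3\eps/\nu$, so $(\eps,\nu)$ is admissible. For $(t,r)=(\eps,\nu)$, the distribution $w$ is uniform on $k=\eps/\nu$ letters, and~\eqref{eq:relax} holds with equality throughout. The extremal pair of Theorem~\ref{th:quantum} therefore attains~\eqref{eq:upper}.\hfill$\square$

\section{An open problem}
\label{sec:open}

The capacity bounds of~\cite{JD} combine Corollary~\ref{cor:upper} with a continuity bound for the conditional entropy that involves only the trace distance. The sharp bound of the latter kind was obtained in~\cite{BCKLZ}. We do not know whether a comparison state adapted to the signs of $\sigma-\rho$ can give a tight bound for the conditional entropy that also takes a second distance into account.

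\end{document}
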